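# Optimal Stable Bounds on the Consensus Time of Voter Model Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case expected consensus time of the discrete-time voter model on $n$ nodes with a lazy, reversible interaction matrix. The bound of Vojnovic and Zhou (2022) is *stable*: it changes by at most a constant factor when the interaction weights do and the stationary distribution is kept fixed. We determine how accurate a stable bound can be. We construct two symmetric interaction matrices on one bounded-degree graph whose entries agree within a factor of two, but whose consensus times differ by a factor of order $\log n/\log\log n$. Every stable bound must therefore lose this factor on some network. Conversely, we give a stable bound that is within a factor $O(L/\log L)$ of the consensus time for every lazy reversible matrix, where $L=\log(16/\pi^*)$ and $\pi^*$ is the smallest stationary probability. We also show that a bounded perturbation of the weights changes the consensus time by at most such a factor, even if it changes the stationary distribution. For symmetric matrices, the upper and lower bounds match.

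## 1 Introduction

The voter model, introduced by Holley and Liggett (1975), is a basic model of opinion formation in which the nodes of a network repeatedly copy their neighbors. Much of its theory on finite networks bounds the time to consensus by a measure of connectivity. In this paper we ask how close to the truth such a bound can be.

We use the discrete-time model of Vojnovic and Zhou (2022). Let $V=\{1,\ldots,n\}$, $n\ge2$, and let $A$ be a stochastic matrix with rows $a_u^\top$. Given $X_t\in\{0,1\}^n$, the next node states are independent, with

$$X_{t+1,u}\mid X_t\sim\mathrm{Ber}(a_u^\top X_t).$$

Let $\tau$ be the first time at which all nodes agree, and let

$$T(A)=\max_{x\in\{0,1\}^n}\mathbb E_x[\tau].$$

**Throughout, $A$ is irreducible, lazy and reversible.** Lazy means $a_{u,u}\ge1/2$. Reversible means that the *weights* $w_{u,v}=\pi_ua_{u,v}$ are symmetric, where $\pi$ is the stationary distribution. We write $\pi^*=\min_u\pi_u$ and $L=\log(16/\pi^*)$.

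Vojnovic and Zhou showed by a Lyapunov argument that

$$T(A)=O\!\left(\frac{L}{\Phi_A}\right),\qquad \Phi_A=\min_{\emptyset\ne S\subsetneq V}\frac{\sum_u w(u,S)\,w(u,S^c)}{\pi(S)\pi(S^c)},\tag{1.1}$$

where $w(u,S)=\sum_{v\in S}w_{u,v}$. This is accurate to a logarithmic factor on the complete graph, but it can be far off elsewhere. One may hope that a finer parameter of the same kind gives the right order for every network. We make "of the same kind" precise as follows.

**Definition 1.1.** Matrices $A$ and $A'$ are *$K$-close* if $w_{u,v}/K\le w'_{u,v}\le Kw_{u,v}$ for all $u,v$. A function $B$ of the interaction matrix is a *stable bound* if, for a constant $C_B$ independent of $n$,

1. $T(A)\le C_BB(A)$ for every $A$, and
2. $B(A')\le C_BB(A)$ whenever $A$ and $A'$ are $2$-close and have the same stationary distribution.

The bound (1.1) is stable, since such a perturbation changes $\Phi_A$ by a factor of at most $4$. The definition places no restriction on the form of $B$ or on the cost of computing it.

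### 1.1 Related work

Hassin and Peleg (2001) bounded the consensus time by $O(\log n)$ times the worst-case meeting time of two random walks. Oliveira (2012) and Oliveira and Peres (2019) bounded it by a constant times the maximum hitting time. Cooper et al. (2013) gave a bound in terms of the spectral gap and $\|\pi\|_2$, by analyzing the first collision among $k$ walks. Berenbrink et al. (2016) gave conductance bounds, and Rocha Avila et al. (2026) studied a temporal version of conductance. Hitting time, spectral gap and conductance all change by bounded factors under bounded perturbations, so our lower bound applies to any bound built from them in a stable way. Kanade et al. (2019) found the optimal trade-off between coalescence, meeting and mixing times. That result involves the mixing time, which is not stable.

The closest work concerns the sensitivity of mixing times. Ding and Peres (2013) showed that a bounded perturbation can change the order of the total variation mixing time of a bounded-degree graph. Hermon and Peres (2018) obtained the optimal factor $\log n$. For the uniform mixing time, the optimal factor is $\log\log n$ (Kozma, 2007; Hermon, 2018). Hermon and Kozma (2020) obtained a factor $\log\log n$ for a many-particle system, the interchange process on $n$ sites.

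These constructions use an idea of Lyons (1987) and Benjamini (1991): a small bias, accumulated over many steps, changes the route that a walk takes. Our example uses this idea too, and follows Ding and Peres in making one of the routes slow. The mixing time results do not settle our question. Consensus requires all $n$ dual walks to coalesce, so it may be governed by an atypically slow walk. In fact, we show that the factor $\log n$ of Hermon and Peres cannot occur for the consensus time. To our knowledge, the sensitivity of the consensus time has not been determined before.

### 1.2 Summary of our contributions

Our main example (Theorem 4.1) is a pair of $2$-close symmetric matrices $A^+$ and $A^-$, on a graph of maximum degree at most $7$, with

$$T(A^-)\ge c\,\frac{\log n}{\log\log n}\,T(A^+).$$

Hence no stable improvement of (1.1) can always be within a factor $o(\log n/\log\log n)$ of the consensus time. The ratio can still be $(\log n)^{1-o(1)}$ when corresponding entries agree within a factor $1+o(1)$.

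We show that this limit is attained. Theorem 3.1 gives an explicit stable bound $B^*(A)=O(L/\Phi_A)$ such that, for every lazy reversible $A$,

$$c\,T(A)\le B^*(A)\le C\,\frac{L}{\log L}\,T(A).$$

The bound uses the Dirichlet eigenvalues of $k$ walks that are forbidden to collide. The gain of $\log L$ comes from the Poisson-type tail of the number of surviving dual walks.

Finally, Theorem 3.2 shows that $T(A')\le C_K(L/\log L)\,T(A)$ for all $K$-close lazy reversible matrices, including those with different stationary distributions.

### 1.3 Organization of the paper

Section 2 sets up the dual process and the eigenvalues that we use. Section 3 gives the upper bounds. Section 4 gives the construction and the resulting lower bound. The longer proofs of lemmas are in Appendices A and B.

## 2 Preliminaries

### 2.1 Model formulation

Let $F_t(u)\sim a_u$ be the node sampled by $u$ at time $t$. These variables are independent, and $X_{t,u}=X_{t-1,F_t(u)}$. Thus $X_t$ has the law of $X_0\circ W_t$, where $W_t=F_t\circ\cdots\circ F_1$. The paths $t\mapsto W_t(u)$ are random walks with transition matrix $A$, which move independently until they meet and then move together.

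Let $N_t=|W_t(V)|$ be the number of surviving walks. Then

$$\tfrac12\,\mathbb P[N_t\ge2]\le\max_x\mathbb P_x[\tau>t]\le\mathbb P[N_t\ge2],\tag{2.1}$$

where the first inequality follows by choosing $x$ uniformly at random. By the Markov property,

$$\mathbb P[N_t\ge2]\le1/2\quad\text{implies}\quad T(A)\le2t.\tag{2.2}$$

### 2.2 Markov chains background

For functions on $V^k$, inner products and norms are taken with respect to $\pi^{\otimes k}$. By our assumptions, $A$ is self-adjoint with spectrum in $[0,1]$. Let $0=\gamma_1<\gamma_2\le\cdots\le\gamma_n$ be the eigenvalues of $I-A$. The Dirichlet form is

$$\mathcal E(f)=\langle f,(I-A)f\rangle=\frac12\sum_{u,v}w_{u,v}(f(u)-f(v))^2.$$

On $V^k$, let $A_i$ act as $A$ on coordinate $i$, and put $\mathcal E_i(f)=\langle f,(I-A_i)f\rangle$. Let $D_k\subset V^k$ be the set of tuples with distinct entries. For $2\le k\le n$, define

$$\Gamma_k=\Gamma_k(A)=\min\left\{\frac1k\sum_{i=1}^k\mathcal E_i(f):\ \|f\|=1,\ f=0\text{ outside }D_k\right\}\in(0,1].\tag{2.3}$$

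For $k>n$, set $\Gamma_k=\gamma_k=\infty$.

Let $Q_k$ be the restriction of $A^{\otimes k}$ to $D_k$, and let $\rho_k>0$ be its largest eigenvalue. This operator is positive semi-definite. The value $Q_k^t\mathbf 1(z)$ is the probability that $k$ independent walks started at $z$ have no collision up to time $t$.

The minimizer in (2.3) and the top eigenfunction of $Q_k$ can be chosen nonnegative and symmetric. Indeed, taking absolute values preserves optimality, and one can then average over permutations within the eigenspace.

For a distribution $q$ on $V$, let

$$\mathcal I(q)=\mathcal E\big(\sqrt{q/\pi}\big)=1-\sum_{u,v}w_{u,v}\sqrt{\frac{q_uq_v}{\pi_u\pi_v}}.$$

This is a convex function of $q$.

**Lemma 2.1.** *We have $\rho_2\le1-\Gamma_2$. For $2\le k\le n$, we have $\gamma_k\ge\Gamma_k$ and*

$$\Gamma_k=\min_U\ \mathbb E\big[\mathcal I(\mathrm{law}(U_k\mid U_1,\ldots,U_{k-1}))\big],\tag{2.4}$$

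*where $U$ ranges over exchangeable random vectors with values in $D_k$.*

*Proof.* The first claim follows from $A_1A_2\preceq(A_1+A_2)/2$. For the second, let $\phi_1,\ldots,\phi_k$ be the first $k$ orthonormal eigenfunctions of $I-A$. The nonzero function $\det(\phi_i(z_j))$ vanishes outside $D_k$. It is an eigenfunction of $\sum_i(I-A_i)$ with eigenvalue $\gamma_1+\cdots+\gamma_k\le k\gamma_k$. Finally, if $U$ has law $f^2\pi^{\otimes k}$ with $f\ge0$, then the expectation in (2.4) equals $\mathcal E_k(f)$. For symmetric $f$, all the $\mathcal E_i(f)$ are equal. ∎

### 2.3 Miscellaneous definitions and inequalities

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We use the standard inequalities

$$\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\le\mathrm{KL}(p\,\|\,q)\le\sum_x\frac{(p_x-q_x)^2}{q_x}.\tag{2.5}$$

Consider finitely many independent random variables, each taking finitely many values. Events $E_1,\ldots,E_r$ *occur disjointly* if there are pairwise disjoint sets of variables such that the values in the $i$-th set force $E_i$. This has probability at most $\prod_i\mathbb P[E_i]$. The case $r=2$ is the theorem of Reimer (2000), and the general case follows by induction.

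## 3 Consensus time upper bounds

We first relate $\Gamma_k$ to the number of surviving walks.

**Lemma 3.1.**

*(a) For $2\le k\le n$ and $t\ge0$, we have $\mathbb P[N_t\ge k]\ge e^{-8k\Gamma_kt}$.*

*(b) For $k\ge2$ and $t\ge4L/\Gamma_k$, we have $\mathbb P[N_t\ge2k]\le1/16$.*

The form in (2.3) moves one walk at a time, whereas the model moves all walks at once. The proof in Appendix A.1 compares the two through relative entropy, which keeps the constants independent of $k$.

The next lemma shows that $\Gamma_k$ grows at least logarithmically on the scale $1/T(A)$. Disjoint occurrence was applied to coalescing walks by van den Berg and Kesten (2000).

**Lemma 3.2.** *For every $k\ge2$, we have $\Gamma_k\ge c\log(k)/T(A)$.*

*Proof.* Assume $k\le n$, and let $t=\lceil4T(A)\rceil\le5T(A)$. By (2.1) and Markov's inequality, $\mathbb P[N_t\ge2]\le1/2$.

Walks that end at different nodes at time $t$ use disjoint sets of the variables $F_s(u)$. So if $N_t\ge2r$, the event $\{N_t\ge2\}$ occurs $r$ times disjointly. Hence $\mathbb P[N_t\ge2r]\le2^{-r}$, and $\mathbb E[N_t]\le3$.

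For the same reason, $\mathbb P[S\subseteq W_t(V)]\le\prod_{u\in S}\mathbb P[u\in W_t(V)]$ for every $S\subseteq V$. Summing over sets of size $k$ gives $\mathbb P[N_t\ge k]\le\mathbb E[N_t]^k/k!$. Thus

$$\mathbb P[N_t\ge k]\le\min\{1/2,\ 3^k/k!\}\le e^{-ck\log k}.$$

Comparing with Lemma 3.1(a) proves the claim. ∎

**Lemma 3.3.** *For all integers $j,k\ge2$,*

$$T(A)\le C\left(\frac{L}{\Gamma_k}+\frac{L}{\gamma_j}+\frac{j\log(j)\log(k)}{\Gamma_2}\right).$$

The first term reduces the number of walks to fewer than $2k$. The second removes all but $j$ eigenmodes from the distribution of each walk. The third removes the remaining nonconstant modes and lets the walks meet. The slow rate $\Gamma_2$ appears only in this last term, which carries no factor $L$. The proof is in Appendix A.2.

**Theorem 3.1.** *The function*

$$B^*(A)=\min_{k\ge2}\left\{\frac{L}{\Gamma_k}+\frac{k^2}{\Gamma_2}\right\}$$

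*is a stable bound. For every irreducible, lazy, reversible $A$,*

$$c\,T(A)\le B^*(A)\le C\min\left\{\frac{L}{\log L}\,T(A),\ \frac{L}{\Phi_A}\right\}.$$

*Proof.* Lemma 3.3 with $j=k$, together with $\gamma_k\ge\Gamma_k$, gives the first inequality. For $2$-close matrices with the same $\pi$, the forms $\mathcal E_i$ agree within a factor $2$. So do all the $\Gamma_k$, and hence $B^*$ is stable.

Taking $k=\lceil L^{1/4}\rceil$ and applying Lemma 3.2 to both terms gives

$$B^*(A)\le C\big(L/\log L+\sqrt L\big)T(A).$$

The drift inequality of Vojnovic and Zhou (2022, Corollary 3.1) states that the expectation of $\pi^\top X_t(1-\pi^\top X_t)$ contracts by a factor $1-\Phi_A$ in each step. Before consensus this quantity lies in $[\pi^*/2,1/4]$, so $\mathbb P_x[\tau>t]\le e^{-\Phi_At}/(2\pi^*)$. By (2.1) and Lemma 3.1(a), $e^{-16\Gamma_2t}\le e^{-\Phi_At}/\pi^*$ for all $t$. Hence $\Phi_A\le16\Gamma_2$, and the choice $k=2$ gives $B^*(A)\le CL/\Phi_A$. ∎

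The improvement over (1.1) can be polynomial. For the lazy simple random walk on a complete binary tree, cutting an edge at the root shows that $1/\Phi_A=\Omega(n^2)$. On the other hand, $T(A)=\Theta(n\log n)$ (Kanade et al., 2019), so $B^*(A)=o(n\log^2n)$.

### 3.1 Perturbations that change the stationary distribution

If $A$ and $A'$ are $K$-close, then $\pi/K\le\pi'\le K\pi$. The product measures in (2.3) may then differ by a factor $K^k$, so a direct comparison of $\Gamma_k(A)$ and $\Gamma_k(A')$ is too weak. We avoid this loss by reducing the number of walks.

**Lemma 3.4.** *Let $A$ and $A'$ be $K$-close. If $j\ge2$ and $k\ge1+8K^4j^2\log n$, then*

$$\Gamma_j(A')\le36K^2\,\Gamma_k(A).$$

The proof, in Appendix A.3, extracts a function of two walks from the minimizer for $k$ walks. Only this function has to be transferred from $A$ to $A'$.

**Theorem 3.2.** *Let $A$ and $A'$ be irreducible, lazy, reversible and $K$-close, and let $L$ be defined from $A$. Then, for a constant $C_K$ depending only on $K$,*

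$$T(A')\le C_K\,\frac{L}{\log L}\,T(A).$$

*Proof.* Let $j=\lceil L^{1/4}\rceil$ and $k=1+\lceil8K^4j^2L\rceil$. We have

$$\Gamma_k(A')\ge\frac{\Gamma_j(A)}{36K^2},\qquad \gamma_j(A')\ge\frac{\gamma_j(A)}{K^2}\ge\frac{\Gamma_j(A)}{K^2},\qquad \Gamma_2(A')\ge\frac{\Gamma_2(A)}{K^4}.$$

The first bound is Lemma 3.4 with the matrices exchanged, using $L\ge\log n$. The second follows from the Courant–Fischer formula and Lemma 2.1. The third follows directly from (2.3).

By Lemma 3.2, $\Gamma_j(A)\ge c\log(L)/T(A)$ and $\Gamma_2(A)\ge c/T(A)$. The value of $L$ for $A'$ is at most $L+\log K$, and $j\log(j)\log(k)\le C_K\sqrt L$. Applying Lemma 3.3 to $A'$ completes the proof. ∎

## 4 Lower bound for stable bounds

**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $(\log n)^{-1/2}\le\eta\le1/3$. There are irreducible, lazy, symmetric $n\times n$ stochastic matrices $A^+$ and $A^-$ such that*

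*(i) they are supported on the same graph, of maximum degree at most $7$ apart from loops, and their nonzero entries are at least $1/30$;*

*(ii) they are $(1+3\eta)$-close;*

*(iii)* $\displaystyle T(A^-)\ge c\,\eta^2\,\frac{\log n}{\log\log n}\,T(A^+).$

### 4.1 Construction

The network consists of a long, narrow strip of traps attached to a large core. A walk spends about the same time in each trap that it visits. Under $A^-$ it tends to travel the length of the strip, while under $A^+$ it leaves through the side.

Set

$$\ell=\left\lfloor\tfrac16\log_3n\right\rfloor,\qquad b=3^\ell,\qquad h=1+\left\lceil\eta^{-1}\log(10\ell)\right\rceil.$$

Then $b^6\le n<729b^6$, and $h\le\ell$ for large $n$. All binary trees below have the smallest possible depth, which is $O(\ell)$. The graph has four kinds of components.

- **Junctions.** There is a node $(i,y)$ for each *column* $0\le i\le\ell$ and *height* $0\le y\le h$. It is *terminal* if $i=\ell$ or $y=h$.
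- **Roads.** Whenever $i<\ell$ and $|y-y'|=1$, the junctions $(i,y)$ and $(i+1,y')$ are joined by a path of $b^33^{-i}$ edges with its own interior nodes. The road is *rising* if $y'=y+1$ and *falling* otherwise.
- **Traps.** Each nonterminal junction $(i,y)$ is the root of its own binary tree with $b^43^i$ nodes.
- **Core.** The terminal junctions are joined into a path by single edges. One end of this path is the root of a binary tree containing all remaining nodes. The path and the tree form the core $H$.

There are $O(\ell^2b^5)=o(n)$ nodes outside the last tree, so the construction is possible for large $n$. The graph is connected and has maximum degree at most $7$.

For $\sigma\in\{+,-\}$ and an edge $\{u,v\}$, define

$$a^\sigma_{u,v}=\begin{cases}(1+\sigma\eta)/20&\text{on rising roads},\\(1-\sigma\eta)/20&\text{on falling roads},\\1/20&\text{elsewhere},\end{cases}$$

and put the remaining mass of each row on the diagonal. The off-diagonal row sums are at most $7/15$, so both matrices are lazy. Corresponding off-diagonal entries have ratio at most $(1+\eta)/(1-\eta)\le1+3\eta$. Corresponding diagonal entries are at least $1/2$ and differ by at most $2\eta/5$. Both matrices have uniform $\pi$, so (i) and (ii) hold. Moreover,

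$$\pi(V\setminus H)=O(\ell^2/b).\tag{4.1}$$

The core, the traps and the road interiors partition $V$ into $M=O(\ell^2)$ connected *pieces*.

### 4.2 Consensus times of the two matrices

Let $\tau_H$ be the time at which a single walk hits the core. The following two lemmas hold for sufficiently large $n$ and are proved in Appendix B.

**Lemma 4.1.**

*(a) Under $A^-$, we have $\mathbb P_{(0,0)}[\tau_H\le c\ell b^7]\le1/4$.*

*(b) Under $A^+$, we have $\max_u\mathbb P_u[\tau_H>Cb^7\eta^{-2}\log\ell]\le\ell^{-3}$.*

Part (b) is too weak for a union bound over $n$ walks. The next lemma shows that only $O(\ell^2)$ walks survive long enough to matter, and that they meet soon after reaching the core.

**Lemma 4.2.** *The following hold for both matrices.*

*(a) $\Gamma_{2M}\ge c/(\ell b^6)$.*

*(b) For any starting nodes and integer $t\ge0$, two independent walks fail to meet by time $t+2b^7$ with probability at most $2\max_u\mathbb P_u[\tau_H>t]+C\ell/\sqrt b$.*

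*Proof of Theorem 4.1.* It remains to prove (iii). Under $A^-$, start with state $1$ on $H$ and state $0$ elsewhere, and let $t=\lfloor c\ell b^7\rfloor$. By duality and Lemma 4.1(a), node $(0,0)$ has state $1$ at time $t$ with probability at most $1/4$. The expected fraction of nodes in state $1$ remains $\pi(H)\ge3/4$, so some node has state $1$ with probability at least $3/4$. These two nodes disagree with probability at least $1/2$. Hence

$$T(A^-)\ge c\,\ell b^7.$$

Now consider $A^+$. By Lemmas 4.2(a) and 3.1(b), fewer than $4M$ walks survive after $O(\ell^2b^6)$ steps, with probability at least $15/16$. By Lemmas 4.1(b) and 4.2(b), any two survivors meet within a further $O(b^7\eta^{-2}\log\ell)$ steps, except with probability $O(\ell^{-3})$. Since $M=O(\ell^2)$, all survivors meet a fixed one of them with probability $1-o(1)$. By (2.2),

$$T(A^+)\le C\,b^7\eta^{-2}\log\ell.$$

Since $\ell=\Theta(\log n)$, the claim follows. ∎

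**Corollary 4.1.** *For every stable bound $B$ and all large $n$, there is a lazy symmetric matrix $A$ on an $n$-node graph of maximum degree at most $7$ with*

$$B(A)\ge\frac{c}{C_B^2}\,\frac{\log n}{\log\log n}\,T(A).$$

*Moreover, the supremum of $T(A')/T(A)$ over $2$-close, irreducible, lazy, symmetric $n\times n$ matrices is $\Theta(\log n/\log\log n)$.*

*Proof.* Take $\eta=1/3$. Then $T(A^-)\le C_BB(A^-)\le C_B^2B(A^+)$, which gives the first claim with $A=A^+$. The second follows from Theorems 4.1 and 3.2, because $L=\log(16n)$ for symmetric matrices. ∎

### 4.3 Discussion

Theorem 4.1 also bears on the estimation problem studied by Vojnovic and Zhou. Take $\eta=1/\log\log n$ and regard $A^+$ as an estimate of $A^-$. This estimate has the correct support and vanishing relative error in every entry. It also gives the exact probability $\pi^\top x$ that state $1$ wins, for every initial state $x$. Nevertheless, it underestimates the consensus time by a factor $\Omega(\log n/(\log\log n)^3)$. Theorem 3.2 limits this effect for any lazy reversible estimate whose weights are correct within a constant factor.

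We do not claim that the dependence on $\eta$ is optimal as $\eta\to0$. Our upper bounds use both laziness and reversibility, and we do not treat matrices without these properties.

## Appendix A. Consensus time upper bounds

### A.1 Proof of Lemma 3.1

Both parts use the link between principal eigenvalues and relative entropy, in the spirit of Donsker and Varadhan (1975).

**Part (a).** Let $f\ge0$ attain (2.3), and let $\mu=f^2\pi^{\otimes k}$. Consider the following Metropolis update of coordinate $i$ of a state $z$ with $f(z)>0$. Sample $v\sim a_{z_i}$, and let $z^v$ be $z$ with $z_i$ replaced by $v$. Stay at $z$ with probability

$$r_v=\left(1-\frac{f(z^v)^2}{f(z)^2}\right)_+\le2\left(1-\frac{f(z^v)}{f(z)}\right)_+,$$

and otherwise move to $z^v$. This update preserves $\mu$.

By (2.5), the relative entropy of the new coordinate with respect to $a_{z_i}$ is at most

$$\sum_{v\ne z_i}a_{z_i,v}r_v^2+\frac{1}{a_{z_i,z_i}}\Big(\sum_{v\ne z_i}a_{z_i,v}r_v\Big)^2\le2\sum_va_{z_i,v}r_v^2,$$

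where we used Cauchy–Schwarz and laziness. Its average under $\mu$ is at most

$$8\sum_{z,v}\pi^{\otimes k}(z)\,a_{z_i,v}\,(f(z)-f(z^v))_+^2=8\mathcal E_i(f).$$

Start from $\mu$ and perform $t$ sweeps, each updating coordinates $1,\ldots,k$ in order. The resulting $k$ paths never collide. By the chain rule, their law has relative entropy at most $8k\Gamma_kt$ with respect to the law of independently moving walks started from $\mu$. A law carried by an event $E$ has relative entropy at least $\log(1/\mathbb P[E])$ with respect to $\mathbb P$. Hence the independent walks avoid collision with probability at least $e^{-8k\Gamma_kt}$, which proves (a).

**Part (b).** We may assume $2k\le n$. Write $\rho_{2k}=e^{-2k\theta}$. We first show that $\Gamma_k\le4\theta$.

Let $g$ be a nonnegative symmetric unit eigenfunction of $Q_{2k}$ for $\rho_{2k}$. Let $(U,U')$ have law

$$\mathbb P[U=z,\ U'=z']=\rho_{2k}^{-1}\,\pi^{\otimes2k}(z)\,g(z)\,Q_{2k}(z,z')\,g(z').$$

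This law is invariant under exchanging $U$ and $U'$, and under permuting the pairs $(U_i,U_i')$. By the chain rule,

$$\sum_{r=1}^{2k}\mathbb E\Big[\mathrm{KL}\big(\mathrm{law}(U'_r\mid U,U'_1,\ldots,U'_{r-1})\,\big\|\,a_{U_r}\big)\Big]=\mathbb E\left[\log\frac{g(U')}{\rho_{2k}\,g(U)}\right]=2k\theta.$$

Let $Z=(U_i,U_i')_{i<k}$. By convexity of relative entropy and exchangeability, each term with $r\ge k$ is at least

$$\mathbb E\big[\mathrm{KL}(\mathrm{law}(U'_k\mid U_k,Z)\,\|\,a_{U_k})\big].$$

This quantity is therefore at most $2\theta$.

Let $p$ be the law of $(U_k,U_k')$ given $Z$. Write its marginals as $\pi\psi^2$ and $\pi\phi^2$, with $\psi,\phi\ge0$. By (2.5),

$$\mathbb E\sum_{u,v}\Big(\sqrt{p(u,v)}-\sqrt{w_{u,v}}\,\psi(u)\Big)^2\le2\theta.$$

Exchanging $U$ and $U'$ gives the same bound with $\phi(v)$ in place of $\psi(u)$. Consequently,

$$8\theta\ge\mathbb E\sum_{u,v}w_{u,v}(\psi(u)-\phi(v))^2=\mathbb E\big[\mathcal E(\psi)+\mathcal E(\phi)+\langle\psi-\phi,A(\psi-\phi)\rangle\big]\ge2\,\mathbb E[\mathcal E(\psi)].$$

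Here $\mathcal E(\psi)=\mathcal I(\mathrm{law}(U_k\mid Z))$. Since $\mathcal I$ is convex, dropping the $U_i'$ from the conditioning does not increase its expectation. Formula (2.4) now gives $\Gamma_k\le4\theta$.

Finally, a union bound over starting tuples gives, for $t\ge4L/\Gamma_k$,

$$\mathbb P[N_t\ge2k]\le\sum_{z\in D_{2k}}Q_{2k}^t\mathbf 1(z)\le\frac{\rho_{2k}^t}{(\pi^*)^{2k}}\le\left(\frac{e^{-\Gamma_kt/4}}{\pi^*}\right)^{2k}\le\frac1{16}.\qquad∎$$

### A.2 Proof of Lemma 3.3

Let $\Pi=\mathbf 1\pi^\top$, and let $\delta(t)$ be the largest absolute row sum of $A^t-\Pi$. The function $\delta$ is nonincreasing and at most $2$. Put

$$s=\left\lceil\frac{\log(4j)}{\Gamma_2}\right\rceil,\qquad d=\min\{j,n\}-1,\qquad p(x)=\prod_{i=2}^{d+1}\big(x-(1-\gamma_i)^s\big).$$

Since $\gamma_2\ge\Gamma_2$, the roots of $p$ lie in $[0,1/(4j)]$. Thus $|p|\le1$ on $[0,1]$. Also, the absolute values of the nonleading coefficients of $p$ sum to at most $e^{1/4}-1<1/3$.

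The matrix $(A^t-\Pi)p(A^s)$ annihilates the first $d+1$ eigenfunctions. It is zero if $j\ge n$. Otherwise its operator norm is at most $e^{-\gamma_jt}$, so its absolute row sums are at most $e^{-\gamma_jt}/\sqrt{\pi^*}$. In both cases the row sums are at most $e^{-2L}\le(16n)^{-2}$ when $t\ge3L/\gamma_j$. Expanding $p$ and using $(A^t-\Pi)A^{rs}=A^{t+rs}-\Pi$, we obtain for such $t$

$$\delta(t+ds)\le\tfrac13\,\delta(t)+(16n)^{-2}.$$

Let $m=\min\{2k,n\}$. Iterating $O(\log k)$ times gives $\delta(t_2)\le1/(8m)$ for some

$$t_2\le\lceil3L/\gamma_j\rceil+Cj\log(j)\log(k)/\Gamma_2.$$

At time $t_2$, two independent walks from any starting nodes are within total variation distance $\delta(t_2)$ of $\pi\otimes\pi$. Let $t_3=\lceil\log(8m)/\Gamma_2\rceil$. By Lemma 2.1, the walks fail to meet by time $t_2+t_3$ with probability at most $\delta(t_2)+\rho_2^{t_3}\le1/(4m)$.

By Lemma 3.1(b), at most $m$ walks survive at time $t_1=\lceil4L/\Gamma_k\rceil$, with probability at least $15/16$. A union bound then gives $\mathbb P[N_{t_1+t_2+t_3}\ge2]\le1/16+1/4$. The lemma follows from (2.2). The rounding terms are absorbed because $\Gamma_2\le1$. ∎

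### A.3 Proof of Lemma 3.4

We condition on some coordinates to make two others nearly independent, as in correlation rounding (Raghavendra and Tan, 2012). We then use a product trial function with pair corrections, a device from the theory of hard-core gases (Dyson, 1957).

Assume $k\le n$, since otherwise there is nothing to prove. Write $\Gamma_k=\Gamma_k(A)$.

**Reduction to two walks.** Let $U$ attain (2.4). Choose $r$ uniformly from $\{0,\ldots,k-2\}$, independently of $U$. Given $r$ and $U_1,\ldots,U_r$, let $p$ be the law of $(U_k,U_{r+1})$. This law is symmetric and vanishes on the diagonal. Let $q$ be its marginal, and define

$$\psi=\sqrt{q/\pi},\qquad G(u,v)=\sqrt{\frac{p(u,v)}{q_uq_v}},$$

with $G(u,v)=0$ if $q_uq_v=0$. Consider the nonnegative quantities

$$\begin{aligned}
\xi_1&=\mathcal E(\psi),\\
\xi_2&=\frac12\sum_{u,x,v}w_{u,x}\,\psi(u)\psi(x)\,q_v\,(G(u,v)-G(x,v))^2,\\
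\xi_3&=\sum_{u,v}q_uq_v\,(1-G(u,v))^2.
\end{aligned}$$

Let $e_i=\mathbb E[\mathcal I(\mathrm{law}(U_k\mid U_1,\ldots,U_i))]$. By convexity, $0\le e_0\le\cdots\le e_{k-1}=\Gamma_k$. Hence $\mathbb E[\xi_1]\le\Gamma_k$.

We have $\sum_vq_vG(u,v)^2=1$ whenever $q_u>0$. Expanding the square in $\xi_2$ therefore gives

$$\xi_2=\sum_vq_v\,\mathcal I(p(\cdot\mid v))-\mathcal I(q).$$

Thus $\mathbb E[\xi_2\mid r]=e_{r+1}-e_r$, and $\mathbb E[\xi_2]\le\Gamma_k/(k-1)$.

By (2.5), $\mathbb E[\xi_3\mid r]$ is at most the mutual information of $U_k$ and $U_{r+1}$ given $U_1,\ldots,U_r$. These informations sum over $r$ to at most the entropy of $U_k$. Hence $\mathbb E[\xi_3]\le\log(n)/(k-1)$.

By Markov's inequality, there is an outcome in which each $\xi_i$ is at most four times the stated bound on its mean. Fix such an outcome.

**Change of matrix.** Normalize $\psi$ in $\ell^2(\pi')$ to obtain $\psi'\le\sqrt K\psi$, and let $q'=\pi'\psi'^2\le K^2q$. Define $\xi_i'$ using $w'$, $\psi'$, $q'$ and the same $G$. The assumption on $k$ gives

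$$\xi_1'\le K^2\xi_1\le4K^2\Gamma_k,\qquad \xi_2'\le K^4\xi_2\le\frac{\Gamma_k}{2j^2\log n},\qquad \xi_3'\le K^4\xi_3\le\frac1{2j^2}.$$

**Trial function for $j$ walks.** For $z\in V^j$, put

$$J(z)=\min\Big\{1,\ \min_{i<i'}G(z_i,z_{i'})\Big\},\qquad f(z)=J(z)\prod_{i=1}^j\psi'(z_i).$$

The function $f$ is symmetric and vanishes outside $D_j$. Under $q'^{\otimes j}$, the mean of $(1-J)^2$ is at most $\binom j2\xi_3'\le1/4$. Hence $f$ has norm at least $1/2$ with respect to $\pi'^{\otimes j}$.

Fix $z_2,\ldots,z_j$ and write $J_u=J(u,z_2,\ldots,z_j)$. Since $0\le J\le1$,

$$|\psi'(u)J_u-\psi'(x)J_x|\le|\psi'(u)-\psi'(x)|+\min\{\psi'(u),\psi'(x)\}\,|J_u-J_x|.$$

Also, $(J_u-J_x)^2\le\sum_{i=2}^j(G(u,z_i)-G(x,z_i))^2$. Square the displayed inequality, sum against $w'_{u,x}/2$, and average over independent $z_i\sim q'$. This gives

$$\mathcal E_1'(f)\le2\xi_1'+2(j-1)\xi_2'\le9K^2\Gamma_k.$$

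By symmetry of $f$, we conclude that $\Gamma_j(A')\le36K^2\Gamma_k$. ∎

## Appendix B. Lower bound

### B.1 Proof of Lemma 4.1

A *move* is the part of a walk from its arrival at a nonterminal junction until it first reaches a different junction. A walk started outside the core enters it exactly when it reaches a terminal junction. We stop the walk at that time.

**Direction of a move.** Consider a move from $x=(i,y)$. For a road $e$ at $x$, let $\kappa_e$ be its transition probability per edge divided by its length. By gambler's ruin, $\kappa_e$ is the probability that a step from $x$ begins a crossing of $e$ with no return to $x$. The move therefore uses $e$ with probability proportional to $\kappa_e$.

A road between columns $i'$ and $i'+1$ has $\kappa_e=(1\pm\eta)3^{i'}/(20b^3)$. So, under $A^\sigma$, a move from a junction with $i\ge1$ and $y\ge1$ increases the height with probability

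$$\frac{3(1+\sigma\eta)+(1-\sigma\eta)}{8}=\frac12+\frac{\sigma\eta}{4}.\tag{B.1}$$

For $i=0$ and $y\ge1$, this probability is $1/2+\sigma\eta/2$. For $y=0$, it is $1$. Every move changes the height by $\pm1$.

**Duration of a move.** The expected time spent at $x$ during the move is $1/\sum_e\kappa_e=\Theta(b^33^{-i})$. The Green function of the walk killed at the other junctions is symmetric. Hence the expected time spent at a node $u$ equals the expected time spent at $x$, multiplied by the probability of reaching $x$ from $u$ before another junction. This probability is $1$ on the trap of $x$. Outside the trap, it is nonzero on at most $4b^3$ road nodes. The duration $\zeta$ of the move therefore satisfies

$$\mathbb E[\zeta]=\Theta(b^43^i\cdot b^33^{-i})=\Theta(b^7).$$

From a road node, the mean time to reach a junction is $O(b^6)$. In a trap, the mean time to reach the parent of a node is $20$ times the size of its subtree, so the root is reached in mean time $O(\ell b^5)$. Thus the mean remaining duration of a move is $O(b^7)$ from every possible position. The Markov property gives an exponential tail on this scale, and the Paley–Zygmund inequality then applies. For absolute constants $C_1,c_1>0$, conditionally on the past,

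$$\mathbb E\big[e^{\zeta/(C_1b^7)}\big]\le2,\qquad \mathbb P[\zeta\ge c_1b^7]\ge c_1.\tag{B.2}$$

The first bound also holds for the time to reach a first junction from any node outside $H$.

**Part (a).** We have $\cosh\eta-(\eta/2)\sinh\eta\le1$. Hence, under $A^-$, the process $e^{\eta y}$ is a supermartingale along moves from positive heights. An excursion starting at height $1$ therefore reaches height $h$ before height $0$ with probability at most $e^{-\eta(h-1)}\le1/(10\ell)$.

At most $\ell$ excursions begin during the first $\ell$ moves, and reaching column $\ell$ from $(0,0)$ takes at least $\ell$ moves. So, with probability at least $9/10$, the walk makes at least $\ell$ moves. By (B.2) and comparison with a binomial variable, the probability that it makes $\ell$ moves of which fewer than $c_1\ell/2$ last at least $c_1b^7$ is $o(1)$. This proves (a).

**Part (b).** Under $A^+$, each height increment $\Delta y$ has conditional mean at least $\eta/2$. Hoeffding's lemma gives $\mathbb E[e^{-\eta\Delta y/2}\mid\text{past}]\le e^{-\eta^2/8}$. Heights lie in $[0,h]$, so the probability of making more than $s$ moves is at most $e^{\eta h/2-s\eta^2/8}$. Since $\eta h\le1+\log(10\ell)$, this is $O(\ell^{-4})$ for $s=\lceil40\eta^{-2}\log\ell\rceil$.

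By (B.2), the initial segment and the first $s$ moves together last more than $2C_1b^7(s+1)$ with probability at most $(2/e^2)^{s+1}$. Here moves that are not made count as having length zero. Adding the two probabilities proves (b). ∎

### B.2 Proof of Lemma 4.2

For a piece $S$, let $\mathcal E^S$ be the part of $\mathcal E$ coming from edges inside $S$. Every edge has weight at least $1/(30n)$. Cauchy–Schwarz along a path in $S$ gives

$$(f(u)-f(v))^2\le30n\,\mathrm{diam}(S)\,\mathcal E^S(f),\qquad u,v\in S.$$

Every piece satisfies $|S|\,\mathrm{diam}(S)=O(\ell b^6)$, and $\mathrm{diam}(H)=O(\ell)$. Hence, for some $R=C\ell b^6$,

$$\|f\mathbf 1_S\|^2\le R\,\mathcal E^S(f)\quad\text{if }f\text{ has a zero in }S,\tag{B.3}$$

$$(f(u)-f(v))^2\le R\,\mathcal E(f)\quad\text{for }u,v\in H.\tag{B.4}$$

For large $n$, we have $R\le b^7$ and $2M\le n$.

**Part (a).** Let $k=2M$, and let $U$ attain (2.4). Write the law of $U_k$ given the other coordinates as $\pi\psi^2$, with $\psi\ge0$. Then $\psi$ vanishes at $U_1,\ldots,U_{k-1}$. Sum (B.3) over the pieces containing these nodes and take expectations. This gives

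$$\mathbb P[U_k\text{ shares its piece with another coordinate}]\le R\,\Gamma_k.$$

At most $M$ of the $2M$ coordinates are alone in their pieces. By exchangeability, the left side is at least $1/2$, which proves (a).

**Part (b).** We twice use the inequality $(1-x)x^{2s}\le1/s$ for $x\in[0,1]$.

First, let $u\in H$ and $s\ge b^7$. Let $\phi_s=nA^s(u,\cdot)$ be the density of the walk from $u$ at time $s$. Then $\|\phi_s\|^2=\phi_{2s}(u)$. Since $\phi_{2s}=A^s\phi_s$, we also have $\mathcal E(\phi_{2s})\le\|\phi_s\|^2/s$. Some $v\in H$ satisfies $\phi_{2s}(v)\le1/\pi(H)\le2$. By (B.4),

$$\|\phi_s\|^2\le2+\sqrt{R/s}\,\|\phi_s\|\le2+\|\phi_s\|,$$

so $\|\phi_s\|\le2$.

Now start a walk at any node, and restrict its law at time $t+b^7$ to the event $\{\tau_H\le t\}$. By the strong Markov property, its density is a combination of densities $\phi_s$ as above, with nonnegative coefficients summing to at most $1$. It therefore has norm at most $2$.

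Second, let $g=Q_2^{b^7}\mathbf 1$, extended by zero on the diagonal. Since $A_1A_2\preceq A_1$,

$$\mathcal E_1(g)\le\langle g,(I-Q_2)g\rangle\le b^{-7}.$$

For each $v\in H$, the function $g(\cdot,v)$ has a zero in $H$. Hence (B.3) and (4.1) give

$$\|g\|^2\le Rb^{-7}+2\pi(V\setminus H)=O(\ell^2/b).$$

By Cauchy–Schwarz, the probability that both walks hit $H$ by time $t$ but do not meet by time $t+2b^7$ is at most $4\|g\|=O(\ell/\sqrt b)$. This proves (b). ∎
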